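\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\lP}{\underline{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Consonance is $e$, and Data Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Recently, Caprio, Sale and H\"ullermeier showed that Conformal Prediction Regions are the Imprecise Highest Density Regions (IHDRs) of a consonant credal set. We ask the converse question: can one consonant credal set match the IHDRs of an arbitrary credal set at all significance levels at once? Without data, the regions must grow by a factor whose worst-case value is exactly $4$, or exactly $e$ if randomization is allowed. With $n$ observations and randomization, every factor $\kappa\in[1,e)$ is attainable after a shift in the level, and the minimax order of this shift is $\log(2+(\kappa-1)^2n)/(\sqrt n+(\kappa-1)n)$. As a consequence, for every credal set containing the true distribution, a single conformal transducer has regions no larger than all of its IHDRs, up to a shift of order $n^{-1/2}$ with a universal constant.
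\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Conformal prediction (CP) \citep{vovk} turns a non-conformity measure and an exchangeable sample into regions that cover the next observation with a prescribed probability. The regions at the different significance levels are the cuts of one function, the conformal transducer $\pi$. When $\pi$ is \emph{consonant}, that is, when its supremum is $1$, it defines a credal set $\cM(\pi)$ \citep{cella}. \citet{csh} show that the conformal regions are the Imprecise Highest Density Regions (IHDRs) of $\cM(\pi)$: the smallest sets to which all of its elements give probability at least $1-\alpha$. See also \citet{chau}.

The IHDRs of a consonant credal set are nested. Those of a general credal set $\cP$ need not be, because the least favorable element of $\cP$ changes with $\alpha$. This raises the following question. \emph{If the true distribution is known to lie in $\cP$, how much larger than the IHDRs of $\cP$ must the regions be, if they all have to come from one consonant credal set?} \citet{csh} wonder whether consonance conflicts with minimality, and this is one way of making their concern quantitative.

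In this work, we answer the question. We allow the size to be multiplied by $\kappa$ and the level to be shifted by $\eps$. Without data, an arbitrarily small shift can be guaranteed exactly when $\kappa\ge4$, or exactly when $\kappa\ge e$ if the regions may be randomized (Theorem~\ref{thm:nodata}). With $n$ observations and randomized regions, we find the order of the best possible shift (Theorem~\ref{thm:main}). For fixed $\kappa$ there are three regimes, and the theorem also gives the transition between the first two.
\begin{center}
\begin{tabular}{l|ccc}
size factor & $\kappa=1$ & $1<\kappa<e$ & $\kappa\ge e$\\ \hline
minimax shift & $\Theta(n^{-1/2})$ & $\Theta(n^{-1}\log n)$ & $0$
\end{tabular}
\end{center}
The upper bounds assume nothing about the outcome space or the complexity of $\cP$. They yield a single conformal transducer that matches all the IHDRs of $\cP$, and that remains valid when $\cP$ is misspecified (Corollary~\ref{cor:cp}).

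Earlier work treats cases in which nestedness is free, or treats one level at a time. For a single distribution, ranking by the density is optimal at all levels; see \citet{tbr} for the conformal version. For $2$-alternating upper probabilities, one least favorable pair serves all levels \citep{huber}. Outer consonant approximations are studied by \citet{dubois} and \citet{martin}; we know of no earlier bound comparing their cuts with the IHDRs of a general credal set. \citet{gao} construct a conformal score that competes in volume with unions of intervals at one level fixed in advance. \citet{goix} learn nested regions at rate $n^{-1/2}$ from a class of small complexity that contains the true level sets, and pay a bias term otherwise.

We borrow several ideas. The constants $4$ and $e$ are those of online bidding \citep{chrobak}, and Theorem~\ref{thm:nodata} is proved by doubling and by embedding that problem in a credal set. Our learning rule uses the excess mass of \citet{polonik} on a geometric grid, as in \citet{goix}. It merges one set per threshold into a single ranking, as is done for omniprediction, up to logarithmic factors, by \citet{gibbs}; see also \citet{okoroafor}. Its forecasts are chosen by defensive forecasting \citep{vts}. The sharp rate comes from a multiscale family of tests, analyzed without a union bound over their number.

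Section~\ref{sec:prelim} recalls the notions we need. Section~\ref{sec:rel} relates contours to IHDRs and formalizes the question. Section~\ref{sec:nodata} answers it without data, and Section~\ref{sec:main} with data. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $(\Y,\Sigma_\Y)$ be a measurable space. Size is measured by a $\sigma$-finite measure $\mu$, such as Lebesgue or counting measure. All sets and functions are measurable, and $\mu(f)$ stands for $\int f\,d\mu$. To allow for randomization, each observation may carry an independent \emph{tag}, uniform on $[0,1]$. We put $\tilde\Y=\Y\times[0,1]$, and write $\tilde P$ and $\tilde\mu$ for the products of $P$ and $\mu$ with the uniform law. Thus $\tilde\mu$ is the size of a region averaged over the tag.

\subsection{Conformal Prediction}
We only need non-conformity measures given by a score $\sigma$ on $\tilde\Y$. Given tagged observations $z_1,\dots,z_n$, the conformal transducer and the Conformal Prediction Region are
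\begin{equation}\label{eq:cp}
\pi(z)=\frac{1+\#\{i:\sigma(z_i)\ge\sigma(z)\}}{n+1},\qquad \mathcal R_\alpha=\{z:\pi(z)>\alpha\}.
\end{equation}
Under exchangeability, $\mathcal R_\alpha$ contains the next observation with probability at least $1-\alpha$. This remains true if $\sigma$ is computed from a separate batch of observations \citep{vovk}. The transducer \eqref{eq:cp} is consonant, since it equals $1$ at the $z_i$ with the smallest score.

\subsection{Imprecise Probabilities}
A credal set $\cP$ is a nonempty closed convex set of probability measures, and its lower probability is $\lP(A)=\inf_{P\in\cP}P(A)$. A \emph{contour} is a function $\pi:\tilde\Y\to[0,1]$ with $\sup\pi=1$. A contour defined on $\Y$ alone is called \emph{untagged}. The consonant credal set $\cM(\pi)$ consists of the probabilities $Q$ with $Q(B)\le\sup_B\pi$ for all $B$. It is well known \citep{couso} that
\begin{equation}\label{eq:cuts}
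Q\in\cM(\pi)\iff Q(\pi>\alpha)\ge1-\alpha\quad\text{for all }\alpha\ge0 .
\end{equation}
For one direction take $B=\{\pi\le\alpha\}$, and for the other use $B\subseteq\{\pi\le\sup_B\pi\}$.

\section{Relationship between Contours and IHDRs}\label{sec:rel}

A $(1-\alpha)$-IHDR of $\cP$ is a set of least size among those with lower probability at least $1-\alpha$ \citep{coolen,csh}. We write ``at least'' because the exact value $1-\alpha$ need not be attained. To avoid questions of existence, we work with
\[
v(\alpha)=\inf\{\mu(A):\lP(A)\ge1-\alpha\},\qquad c(s)=\sup\{\lP(A):\mu(A)\le s\}.
\]
The IHDR of $\cM(\pi)$ is the cut $\{\pi>\alpha\}$, so the next definition compares the IHDRs of $\cM(\pi)$ with those of $\cP$.

\begin{definition}[Efficient Contour]
A contour $\pi$ is \emph{$(\kappa,\eps)$-efficient} for $\cP$ if
\[
\tilde\mu(\pi>\alpha+\eps)\le\kappa\,v(\alpha)\qquad\text{for all }\alpha\in[0,1].
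\]
\end{definition}

We construct contours from \emph{$\kappa$-chains}. These are families $(f_s)_{s>0}$ of functions $\Y\to[0,1]$ that are nondecreasing in $s$ and satisfy $\mu(f_s)\le\kappa s$. A chain is \emph{$\eps$-accurate at $P$} if $P(f_s)\ge c(s)-\eps$ for all $s>0$.

\begin{lemma}[From Chains to Contours]\label{lem:chain}
Given a $\kappa$-chain and $\eps>0$, put
\[
\sigma(y,u)=\inf\{s>0:f_s(y)\ge u\},\qquad \pi=\min\Big\{1,\ \inf_{0\le s<\sigma}\big(1-c(s)+\eps\big)\Big\},
\]
with $\inf\emptyset=\infty$. Then $\tilde\mu(\sigma\le s)\le\kappa s$ for all $s\ge0$, and $\pi$ is a $(\kappa,\eps)$-efficient contour. If the chain is $\eps$-accurate at $P$, then $\tilde P(\sigma\le s)\ge c(s)-\eps$ for all $s\ge0$, and $\tilde P\in\cM(\pi)$.
\end{lemma}

\begin{proof}
We have $\{\sigma\le s\}=\{(y,u):u\le\inf_{t>s}f_t(y)\}$, which gives both claims on $\sigma$. Also $\pi(y,0)=1$, so $\pi$ is a contour. If $\lP(A)\ge1-\alpha$, then $\pi\le\alpha+\eps$ wherever $\sigma>\mu(A)$. Hence $\tilde\mu(\pi>\alpha+\eps)\le\kappa\mu(A)$. Finally, accuracy gives $\pi(z)\ge\tilde P(\sigma\ge\sigma(z))$ for every $z$. The right-hand side is a p-value under $\tilde P$, so \eqref{eq:cuts} applies.
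\end{proof}

If the $f_s$ are indicators and the chain is accurate at some $P$, then $\pi(y,u)$ does not depend on $u>0$, and we obtain an untagged contour. Our lower bounds rest on the following notion.

\begin{definition}[Obstruction]
A \emph{$(\kappa,\tau)$-obstruction} consists of a finite set $\X$ with counting measure $\mu$, probabilities $P_1,\dots,P_k$, nonempty sets $A_1,\dots,A_k$, and numbers $0\le\beta_1\le\dots\le\beta_k$, such that
\begin{itemize}
\item[(i)] $P_j(A_i)\ge\beta_i$ for all $i,j$;
\item[(ii)] no functions $0\le f_1\le\dots\le f_k\le1$ satisfy $\mu(f_i)\le\kappa|A_i|$ and $P_i(f_i)\ge\beta_i-\tau$ for all $i$.
\end{itemize}
It has \emph{information at most $K$} if $\sum_{x\in\X^N}\min_iP_i^{\otimes N}(x)\ge\frac12e^{-KN}$ for all $N\ge0$.
\end{definition}

\noindent\textbf{Example.} Let $0<h\le1/100$ and $\X=\{0,1,2,3,4\}$. Put
\[
P_1=(0.3-2h,\ 0.2+2h,\ 0.2+h,\ 0.2+h,\ 0.1-2h),
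\]
and obtain $P_2$ by changing the sign of $h$. Both give probability $\beta_1=0.5$ to $A_1=\{0,1\}$ and $\beta_2=0.7$ to $A_2=\{0,2,3\}$. Suppose that $0\le f_1\le f_2\le1$ and $\mu(f_i)\le(1+h/4)|A_i|$. Then
\begin{align*}
P_1(f_1)&\le(0.2+h)\mu(f_1)+0.1-3h+hf_1(1)\le0.5-h(1-f_1(1))+0.105h,\\
P_2(f_2)&\le(0.2-h)\mu(f_2)+0.1+3h-hf_2(1)\le0.7-hf_2(1)+0.15h.
\end{align*}
Since $f_1(1)\le f_2(1)$, the two deficits $\beta_i-P_i(f_i)$ add up to more than $h/2$. So we have a $(1+h/4,\,h/4)$-obstruction. Moreover $\mathrm{KL}(P_1\|P_2)\le\chi^2(P_1\|P_2)\le560h^2$. The Bretagnolle--Huber inequality $\sum_x\min\{P(x),Q(x)\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ \citep[Lemma 2.6]{tsybakov} shows that its information is at most $560h^2$. \hfill$\blacktriangle$

\section{The Price of Consonance without Data}\label{sec:nodata}

Without data, the consonant credal set has to contain all of $\cP$. We call $\pi$ an \emph{outer approximation} of $\cP$ if $\tilde P\in\cM(\pi)$ for every $P\in\cP$.

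\begin{theorem}[Price of Consonance]\label{thm:nodata}
For every credal set and every $\eps>0$, there are an $(e,\eps)$-efficient outer approximation and an untagged $(4,\eps)$-efficient one. If $e$ or $4$ is replaced by a smaller constant, the corresponding statement fails for some $\eps>0$ and some finitely generated credal set on a finite space with counting measure.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Fix an integer $r\ge1$ and put $a=1+1/r$. For $j\in\mathbb Z$, choose $B_j$ with $\mu(B_j)\le a^j$ and $\lP(B_j)\ge c(a^j)-\eps/2$. For $a^{l-1}<s\le a^l$, let
\[
f_s=\min\Big\{1,\ \frac1r\sum_{j\le l+r-1}\one_{B_j}\Big\}.
\]
This function dominates the average of $\one_{B_l},\dots,\one_{B_{l+r-1}}$, so the chain is $\eps/2$-accurate at every $P\in\cP$. Its size is at most $a^{l+r-1}/(r(1-1/a))=a^{l+r}\le a^{r+1}s$. For $r=1$ we get a $4$-chain of indicators. As $r\to\infty$ we have $a^{r+1}\downarrow e$, so for large $r$ the functions $ea^{-r-1}f_s$ form an $\eps$-accurate $e$-chain. Now apply Lemma~\ref{lem:chain}.

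\emph{The construction for the lower bounds.} Let $\kappa<4$, $k\in\mathbb N$ and $0<\xi<1/2$. Put $\beta_i=(1-\xi^i)/(2k)$ for $0\le i\le k$, and $\tau=\xi^k/(4k)$. Let $\X$ be the disjoint union of a point $o$, sets $F_1,\dots,F_k$ with $|F_j|=j+1$, and a set $F_*$ with $|F_*|\ge4(k+2)/\tau$. Let $A_i=\{o\}\cup F_i$.

The probability $P_i$ puts mass $\beta_{i-1}$ on $o$, spreads mass $\beta_j-\beta_{i-1}$ uniformly on $F_j$ for each $j\ge i$, and spreads the remaining mass, which is at least $1/2$, uniformly on $F_*$. Then $P_j(A_i)\ge\beta_i$ for all $i,j$.

Suppose that $0\le f_1\le\dots\le f_k\le1$ satisfy $\mu(f_i)\le\kappa(i+2)$ and $P_i(f_i)\ge\beta_i-\tau$. Let $x_{ij}$ be the average of $f_i$ on $F_j$. The set $F_*$ contributes at most $\tau$ to $P_i(f_i)$, so
\[
\beta_i-\tau\le\beta_{i-1}+\frac{\xi^{i-1}}{2k}\sum_{j\ge i}x_{ij}+\tau .
\]
Since $\beta_i-\beta_{i-1}=\xi^{i-1}(1-\xi)/(2k)$, we obtain
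\begin{equation}\label{eq:bid}
\sum_{j\ge i}x_{ij}\ge1-2\xi,\qquad M_i:=\sum_j(j+1)x_{ij}\le\kappa(i+2).
\end{equation}

\emph{The constant $e$.} Put $x_{0j}=0$ and $d_{tj}=x_{tj}-x_{t-1,j}\ge0$. Multiply the first inequality in \eqref{eq:bid} by $\log\frac{i+1}i$, sum over $i$, and use $\log x\le x/e$. This gives
\begin{align*}
(1-2\xi)\log(k+1)&\le\sum_{t\le j}d_{tj}\log\frac{j+1}t\le\frac1e\sum_{t=1}^k\frac{M_t-M_{t-1}}t\\
&=\frac1e\Big(\frac{M_k}k+\sum_{t<k}\frac{M_t}{t(t+1)}\Big)\le\frac\kappa e(5+\log k).
\end{align*}
If $\kappa<e$, this is false for small $\xi$ and large $k$, so we have a $(\kappa,\tau)$-obstruction. Suppose that $\pi$ were a $(\kappa,\tau)$-efficient outer approximation of $\mathrm{Conv}\{P_1,\dots,P_k\}$. By \eqref{eq:cuts}, the functions $f_i(y)=\int_0^1\one[\pi(y,u)>1-\beta_i+\tau]\,du$ would contradict property (ii).

\emph{The constant $4$.} Take $\xi=1/4$ and the polytope $\cP=\{P:P(A_i)\ge\beta_i\text{ for all }i\}$. Suppose that $\pi$ is an untagged $(\kappa,\tau)$-efficient outer approximation, and let $C_i=\{\pi>1-\beta_i+\tau\}$. Modify $P_i$ by moving the mass of each $F_j\not\subseteq C_i$ to a point of $F_j\setminus C_i$. The result lies in $\cP$, so \eqref{eq:bid} holds with $x_{ij}=\one[F_j\subseteq C_i]$. Hence each $C_i$ contains some $F_j$ with $j\ge i$.

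Let $b_0=0$. While $b_l<k$, let $b_{l+1}$ be the largest $j$ with $F_j\subseteq C_{b_l+1}$. This sequence increases strictly and ends at $k$. By nestedness, its partial sums $s_l=b_1+\dots+b_l$ satisfy $s_{l+1}\le\kappa(b_l+3)$. Fix $\kappa'\in(\kappa,4)$. Since $b_l\ge l$, there is $l_0\ge2$, independent of $k$, such that $s_{l+1}\le\kappa'(s_l-s_{l-1})$ for $l\ge l_0$. The ratios $\rho_l=s_l/s_{l-1}>1$ then satisfy
\[
\rho_{l+1}\le\kappa'(1-1/\rho_l)\le\min\{4,\ \kappa'\rho_l/4\}.
\]
So the length of the sequence is bounded independently of $k$. As $b_{l+1}\le4(b_l+3)$, its last term is bounded too, which is a contradiction for large $k$.
\end{proof}

In this construction, every $P_i$ dominates one half of the uniform law on $F_*$. We have therefore also proved the following.

\begin{corollary}[Obstructions below $e$]\label{cor:obs}
For every $\kappa<e$ there is, for some $\tau>0$, a $(\kappa,\tau)$-obstruction with information at most $1$.
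\end{corollary}

\section{Building the Matching Prediction Regions}\label{sec:main}

We now come to the main result. The contour may depend on a sample, and its credal set only has to contain the distribution that generated the sample.

Fix $\delta\in(0,1)$. Let $\eps_n(\kappa)$ be the infimum of the $\eps>0$ with the following property. For every $(\Y,\mu,\cP)$ there is a rule mapping $n$ observations to a contour $\pi$ such that, for i.i.d.\ data from any $P\in\cP$, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\tilde P\in\cM(\pi)\quad\text{and}\quad\pi\text{ is $(\kappa,\eps)$-efficient for }\cP .
\end{equation}

\begin{theorem}[Price of Consonance with Data]\label{thm:main}
If $\kappa\ge e$, then $\eps_n(\kappa)=0$. For every $\bar\kappa\in[1,e)$, uniformly in $n\ge1$ and $\kappa\in[1,\bar\kappa]$,
\[
\eps_n(\kappa)\asymp\frac{\log\big(2+(\kappa-1)^2n\big)}{\sqrt n+(\kappa-1)n},
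\]
with constants depending only on $\delta$ and $\bar\kappa$. The lower bound holds already for finitely generated credal sets on finite spaces with counting measure.
\end{theorem}

The first statement follows from Theorem~\ref{thm:nodata}. We prove the upper bound in Sections~\ref{sec:fore} and~\ref{sec:upper}, and the lower bound in Section~\ref{sec:lower}.

\subsection{Forecasting against Many Tests}\label{sec:fore}
If $P$ were known, its density level sets would solve the problem. In general $P$ cannot be estimated, so we use the level sets of forecasts that agree with $P$ on a chosen family of tests. The error in the next lemma depends on how much the tests overlap, and not on how many there are.

\begin{lemma}[Multiplicative Agreement]\label{lem:fore}
Let $\cZ$ be a finite set, and $\Delta_\cZ$ the simplex of probabilities on it. Let $g_k:\Delta_\cZ\times\cZ\to[0,1]$ be finitely many continuous functions. Let $\theta_k\in(0,1]$ and $w_k>0$, and assume that $\sum_kw_kg_k\le1$ pointwise. There is a rule choosing $Q_t\in\Delta_\cZ$ from $Z_1,\dots,Z_{t-1}$ with the following property. If the $Z_t$ are i.i.d.\ from $P$, and
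\[
g_{k,t}=g_k(Q_t,\cdot),\qquad p_k=\frac1n\sum_{t=1}^nP(g_{k,t}),\qquad q_k=\frac1n\sum_{t=1}^nQ_t(g_{k,t}),
\]
then with probability at least $1-\delta$, for all $k$,
\[
\max\big\{p_k-e^{\theta_k}q_k,\ q_k-e^{\theta_k}p_k\big\}\le\frac{16}{n\theta_k}\log\Big(2+\frac{n\theta_k^2}{w_k\delta}\Big).
\]
\end{lemma}

\begin{proof}
Put $\eta_k=\theta_k/4$, $x_{k,t}=g_{k,t}(Z_t)-Q_t(g_{k,t})$ and $W^\pm_{k,t}=\prod_{l\le t}(1\pm\eta_kx_{k,l})$. At time $t$, consider the continuous map
\[
\Gamma(Q)=\sum_k\frac{w_k}{\eta_k}\big(W^+_{k,t-1}-W^-_{k,t-1}\big)\,g_k(Q,\cdot)\in\mathbb R^\cZ .
\]
By Brouwer's theorem, there is $Q_t$ equal to the Euclidean projection of $Q_t+\Gamma(Q_t)$ on $\Delta_\cZ$. It satisfies $\Gamma(Q_t)(z)\le Q_t(\Gamma(Q_t))$ for every $z$. With this choice, $\sum_kw_k\eta_k^{-2}(W^+_{k,t}+W^-_{k,t}-2)$ starts at $0$ and never increases.

Let $\psi(x)=x-1-\log x\ge0$. Since $\eta_k\le1/4$ and $x_{k,t}^2\le g_{k,t}(Z_t)+Q_t(g_{k,t})$, we get
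\begin{equation}\label{eq:W}
\sum_k\frac{w_k}{\eta_k^2}\big(\psi(W^+_{k,n})+\psi(W^-_{k,n})\big)
\le-\sum_{k,t}\frac{w_k}{\eta_k^2}\log(1-\eta_k^2x_{k,t}^2)
\le\frac{16}{15}\sum_{k,t}w_kx_{k,t}^2\le3n .
\end{equation}
Next, let $\hat p_k=\frac1n\sum_tg_{k,t}(Z_t)$ and $V_k^\pm=\exp(\pm\eta_kn(\hat p_k-p_k)-\eta_k^2np_k)$. Given the past, $g_{k,t}(Z_t)-P(g_{k,t})$ is centered, is bounded by $1$, and has variance at most $P(g_{k,t})$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we find $\mathbb EV_k^\pm\le1$. Therefore $\mathbb E\psi(V^\pm_k)\le-\mathbb E\log V_k^\pm=\eta_k^2n\,\mathbb Ep_k$. Since $\sum_kw_kp_k\le1$, Markov's inequality gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:V}
\sum_k\frac{w_k}{\eta_k^2}\big(\psi(V^+_k)+\psi(V^-_k)\big)\le\frac{2n}\delta .
\end{equation}

Fix $k$ and drop it from the notation. We have $x\le2+2\psi(x)$ for all $x>0$. So \eqref{eq:W} and \eqref{eq:V} show that $\log W_n^\pm$ and $\log V^\pm$ are at most $\Lambda=\log(2+n\theta^2/(w\delta))$. Put $a=\Lambda/(n\eta)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
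\[
|\hat p-q|\le\eta(\hat p+q)+a,\qquad|\hat p-p|\le\eta p+a .
\]
Eliminating $\hat p$ gives $p\le\frac{1+\eta}{(1-\eta)^2}q+4a$ and $q\le\frac{(1+\eta)^2}{1-\eta}p+4a$. Both fractions are at most $e^{4\eta}=e^\theta$, and $4a=16\Lambda/(n\theta)$.
\end{proof}

\subsection{Learning the Contour}\label{sec:upper}
For each density threshold, we compare the level set of the forecast with one benchmark set supplied by $\cP$. We split their disagreement according to the distance between the forecast density and the threshold. At larger distances a cruder multiplicative agreement suffices, and this makes the errors summable.

\begin{proposition}[A Learned Chain]\label{prop:upper}
Let $\gamma\in(0,1]$ and $D=\log(2+\gamma^2n/\delta)$. For every $(\Y,\mu,\cP)$ there is a rule mapping $n$ observations to an $e^{4\gamma}$-chain such that, for i.i.d.\ data from any $P\in\cP$, with probability at least $1-\delta$, the chain is $1200D/(\gamma n)$-accurate at $P$.
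\end{proposition}

\begin{proof}
\emph{Step 1: benchmarks.} For $i\in\mathbb Z$, let $\lambda_i=e^{\gamma i}$. Let $E_i$ be the largest number in $\{0,1/n,\dots,1\}$ for which some set $A_i$ satisfies
\[
\lP(A_i)-\lambda_{i+2}\,\mu(A_i)\ge E_i ,
\]
and fix such a set. Then $\mu(A_i)\le1/\lambda_{i+2}$, the sequence $(E_i)$ is nonincreasing, and
\begin{equation}\label{eq:E}
E_i+\lambda_{i+2}\,s\ge c(s)-1/n\qquad\text{for all }i\text{ and all }s>0 .
\end{equation}
The set $I=\{i:E_i\ne E_{i+1}\}$ has at most $n$ elements. Let $E_\infty=\lim_{i\to\infty}E_i$ and $A_\infty=\limsup_{i\to\infty}A_i$. By the Borel--Cantelli lemma, $\mu(A_\infty)=0$. By the reverse Fatou lemma, $P(A_\infty)\ge E_\infty$ for every $P\in\cP$.

\emph{Step 2: tests.} Let $\cZ$ be the finite partition of $\Y$ generated by the sets $A_i$, $i\in I$. For $Q\in\Delta_\cZ$, $j\in\mathbb Z$ and a cell $z$ with $0<\mu(z)<\infty$, define the soft level set
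\[
S_j(Q,z)=\min\Big\{1,\ \max\Big\{0,\ \frac1\gamma\log\frac{Q(z)}{\mu(z)}-j\Big\}\Big\}.
\]
Put $S_j=1$ on cells of size $0$ and $S_j=0$ on cells of infinite size. Also put $S_{-\infty}=1$ and $S_{+\infty}=0$ everywhere. These functions are continuous in $Q$ and nonincreasing in $j$.

Let $R$ be the largest integer with $\gamma2^R\le1$. For $0\le r\le R$, put $\theta_r=\gamma2^r$ and $d_r=2^r-1$, and put $d_{R+1}=\infty$. For $i\in I$ and $0\le r\le R$, the tests are
\[
g^-_{i,r}=\one_{A_i}\big(S_{i-d_{r+1}}-S_{i-d_r}\big),\qquad g^+_{i,r}=\one_{A_i^c}\big(S_{i+d_r}-S_{i+d_{r+1}}\big).
\]
Summed over $r$, they give $\one_{A_i}(1-S_i)$ and $\one_{A_i^c}S_i$, respectively. Where $g^-_{i,r}>0$ we have $S_{i-d_r}<1$, and so $Q(z)\le\lambda_{i-d_r+1}\mu(z)$. Where $g^+_{i,r}>0$ we have $S_{i+d_r}>0$, and so $Q(z)\ge\lambda_{i+d_r}\mu(z)$. Hence
\begin{equation}\label{eq:margin}
e^{\theta_r}Q(g^-_{i,r})\le\lambda_{i+2}\,\mu(g^-_{i,r}),\qquad Q(g^+_{i,r})\ge e^{\theta_r}\lambda_{i-1}\,\mu(g^+_{i,r}).
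\end{equation}

For $r<R$, each bracket in the definition of the tests is a sum of $2^r$ consecutive differences $S_j-S_{j+1}$. So $\sum_ig^-_{i,r}\le2^r$ and $\sum_ig^+_{i,r}\le2^r$. For $r=R$ we have $\sum_i(g^-_{i,R}+g^+_{i,R})\le n$. Thus Lemma~\ref{lem:fore} applies, with parameter $\theta_r$ at scale $r$, weight $4^{-r}/8$ if $r<R$, and weight $1/(2n)$ if $r=R$.

Call $a_r$ the error bound of the lemma at scale $r$. Using $D\ge\log2$, $\theta_R>1/2$ and $\log(n/\delta)\le D+2/\gamma$, we have
\[
a_r\le\frac{16(4+4r)D}{2^r\gamma n}\quad(r<R),\qquad a_R\le\frac{32}n\log\Big(2+\frac{2n^2}\delta\Big)\le\frac{320D}{\gamma n}.
\]
Consequently $\Delta:=2\sum_ra_r\le1152D/(\gamma n)$.

\emph{Step 3: nested regions.} Run the forecasts on the cells of the observations, and put $H_i=\frac1n\sum_tS_i(Q_t,\cdot)$ for $i\in I$. These functions are $\mu$-integrable and nonincreasing in $i$. We work on the event of Lemma~\ref{lem:fore}. Averaging \eqref{eq:margin} over $t$, applying the lemma and summing over $r$ gives
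\begin{align*}
P\big(\one_{A_i}(1-H_i)\big)&\le\lambda_{i+2}\,\mu\big(\one_{A_i}(1-H_i)\big)+\Delta/2,\\
P\big(\one_{A_i^c}H_i\big)&\ge\lambda_{i-1}\,\mu\big(\one_{A_i^c}H_i\big)-\Delta/2 .
\end{align*}
Since $H_i=\one_{A_i}-\one_{A_i}(1-H_i)+\one_{A_i^c}H_i$ and $\lambda_{i+2}\ge\lambda_{i-1}$, it follows that
\begin{equation}\label{eq:H}
P(H_i)\ge P(A_i)-\lambda_{i+2}\mu(A_i)+\lambda_{i-1}\mu(H_i)-\Delta\ge E_i+\lambda_{i-1}\mu(H_i)-\Delta .
\end{equation}
Put $H_\infty=\one_{A_\infty}$ and replace each $H_i$ by $\max\{H_i,H_\infty\}$. This preserves \eqref{eq:H}.

\emph{Step 4: interpolation.} Let $i_0=\min(I\cup\{\infty\})$. If $e^{4\gamma}s\ge\mu(H_{i_0})$, put $f_s=H_{i_0}$. Otherwise, there are consecutive elements $i<i'$ of $I\cup\{\infty\}$ with $\mu(H_{i'})\le e^{4\gamma}s<\mu(H_i)$. Let $f_s$ be the convex combination of $H_{i'}$ and $H_i$ with $\mu(f_s)=e^{4\gamma}s$. This defines an $e^{4\gamma}$-chain for every sample.

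In the first case, $E_{i_0}=E_j$ for all $j\le i_0$. Letting $j\to-\infty$ in \eqref{eq:E} gives $P(f_s)\ge c(s)-1/n-\Delta$. In the second case, $E_i\ge E_{i'}=E_{i+1}$. So both $H=H_i$ and $H=H_{i'}$ satisfy $P(H)\ge E_{i+1}+\lambda_{i-1}\mu(H)-\Delta$. By linearity and \eqref{eq:E},
\[
P(f_s)\ge E_{i+1}+\lambda_{i+3}\,s-\Delta\ge c(s)-1/n-\Delta .
\]
Finally, $1/n+\Delta\le1200D/(\gamma n)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $L=\log(e/\delta)$. If $L\le n$, apply Proposition~\ref{prop:upper} with $\gamma=\sqrt{L/n}$, so that $D\le2L$. Multiplying the chain by $e^{-4\gamma}$ loses at most $4\gamma$ in probability. We obtain a $1$-chain that, with probability at least $1-\delta$, has accuracy
\begin{equation}\label{eq:root}
2404\sqrt{\log(e/\delta)/n}.
\end{equation}
If $L>n$, the zero chain has this accuracy. By Lemma~\ref{lem:chain}, this proves the bound when $\kappa-1\le n^{-1/2}$. When $\kappa-1>n^{-1/2}$, apply Proposition~\ref{prop:upper} and Lemma~\ref{lem:chain} with $\gamma=\frac14\log\kappa$, which lies between $(\kappa-1)/8$ and $(\kappa-1)/4$.
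\end{proof}

\subsection{Optimality of the Shift}\label{sec:lower}
We place many copies of an obstruction at widely separated sizes. A contour has to deal with all of them, and the data are misleading about at least one.

\begin{proposition}[Stacking Obstructions]\label{prop:lower}
Suppose that there is a $(\kappa',\tau)$-obstruction with $k$ probabilities and information at most $K$. Let $B=4k(1-\log(1-\delta))$. Then, for every $\kappa<\kappa'$,
\[
\eps_n(\kappa)\ge\frac{\tau\log(2+Kn)}{4B(2+Kn)} .
\]
\end{proposition}

\begin{proof}
Let $G=\lceil B(2+Kn)/\log(2+Kn)\rceil$ and $\eps=\tau/(2G)$, which is at least the claimed bound. We show that no rule achieves \eqref{eq:goal} with this $\eps$, and hence with any smaller one.

Let $T$ be a large integer. Let $\Y$ be the disjoint union of the blocks $\X\times\{1,\dots,T^g\}$, $g=1,\dots,G$, with counting measure. For $\mathbf i\in\{1,\dots,k\}^G$, let $P_{\mathbf i}$ choose a block $g$ uniformly, then a point of $\X$ from $P_{i_g}$, and then the second coordinate uniformly. Let $\cP$ be the convex hull of these laws.

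The union of the first $g-1$ blocks and the copy of $A_i$ in block $g$ has lower probability at least $1-\alpha_{g,i}:=(g-1+\beta_i)/G$. Its size is at most $T^g(|A_i|+2|\X|/T)$. Let $\pi$ be any $(\kappa,\eps)$-efficient contour. If $T$ is large enough, the cut $C_{g,i}=\{\pi>\alpha_{g,i}+\eps\}$ has size at most $\kappa'|A_i|T^g$.

Let $f_{g,i}(x)$ be the fraction of $\{x\}\times\{1,\dots,T^g\}\times[0,1]$, in block $g$, that $C_{g,i}$ covers. These functions increase with $i$, and $\sum_xf_{g,i}(x)\le\kappa'|A_i|$. By the definition of an obstruction, there is an index $j=j_g$, determined by $\pi$, with $P_j(f_{g,j})<\beta_j-\tau$. Each point of a later block has probability at most $T^{-g-1}/G$. So the later blocks contribute at most $\kappa'|\X|/(TG)\le\tau/(2G)$ to the probability of $C_{g,j}$, for large $T$. If $i_g=j_g$, we get
\[
\tilde P_{\mathbf i}(C_{g,j})<\frac{g-1+\beta_j-\tau/2}G=1-\alpha_{g,j}-\eps ,
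\]
and $\tilde P_{\mathbf i}\notin\cM(\pi)$ by \eqref{eq:cuts}. Thus \eqref{eq:goal} requires $i_g\ne j_g$ for every $g$.

Now draw $\mathbf i$ uniformly at random. Given the data, the $i_g$ are independent. Let $m_g$ be the smallest posterior probability of a value of $i_g$. The conditional probability of \eqref{eq:goal} is then at most $\prod_g(1-m_g)$. Condition on the block of each observation, and let $N_g$ be the number of observations in block $g$. The $m_g$ become independent, with means
\[
\frac1k\sum_{x\in\X^{N_g}}\min_iP_i^{\otimes N_g}(x)\ge\frac{e^{-KN_g}}{2k}.
\]
At least $G/2$ blocks have $N_g\le2n/G$, and $2Kn/G\le\frac12\log(2+Kn)$. So the probability of \eqref{eq:goal}, averaged over $\mathbf i$, is at most
\[
\exp\Big(-\frac{G}{4k\sqrt{2+Kn}}\Big)\le e^{-B/(4k)}<1-\delta,
\]
where we used $\sqrt x\ge\log x$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
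Put $\zeta=\kappa-1$. If $\zeta\le1/1000$, use the Example of Section~\ref{sec:rel} with $h=5\zeta+1/(200\sqrt n)$. Then $h\le1/100$, $1+h/4>\kappa$ and $h^2n\asymp1+\zeta^2n$. Proposition~\ref{prop:lower} gives
\[
\eps_n(\kappa)\gtrsim\frac{h\log(2+560h^2n)}{2+560h^2n}\asymp\frac{\log(2+\zeta^2n)}{\sqrt n+\zeta n}.
\]
If $\zeta>1/1000$, use Corollary~\ref{cor:obs} with a fixed $\kappa'\in(\bar\kappa,e)$. Proposition~\ref{prop:lower} gives $\eps_n(\kappa)\gtrsim\log(2+n)/n$, which is the claimed order in this range.
\end{proof}

\subsection{Choosing the Nonconformity Measure}
The learned score can be used as a non-conformity measure. Below, $C$ denotes a universal constant.

\begin{corollary}[One Transducer Matches All IHDRs]\label{cor:cp}
For every $(\Y,\mu,\cP)$ there is a consonant conformal transducer, based on $2n$ observations, whose regions satisfy the following.
\begin{itemize}
\item[(i)] For every exchangeable process and every $\alpha$, the region $\mathcal R_\alpha$ covers the next observation with probability at least $1-\alpha$.
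\item[(ii)] For i.i.d.\ data from any $P\in\cP$, with probability at least $1-\delta$,
\[
\tilde\mu(\mathcal R_{\alpha+\eps})\le v(\alpha)\quad\text{for all }\alpha\in[0,1],\qquad\text{where }\eps=C\sqrt{\log(e/\delta)/n}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
From the first $n$ observations, build the $1$-chain of \eqref{eq:root} with $\delta/2$ in place of $\delta$, and call its accuracy $\eps_1$. Use its score $\sigma$ from Lemma~\ref{lem:chain} in \eqref{eq:cp}, with the other $n$ observations. Then (i) is the usual conformal guarantee.

By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}, with probability at least $1-\delta/2$, the empirical distribution function of the $n$ scores is uniformly within $\eps_2=\sqrt{\log(4/\delta)/(2n)}$ of the true one. Suppose that this holds and that the chain is $\eps_1$-accurate. If $\lP(A)\ge1-\alpha$ and $\sigma(z)>\mu(A)$, then
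\[
\pi(z)\le\frac1{n+1}+\tilde P\big(\sigma>\mu(A)\big)+\eps_2\le\alpha+\frac1{n+1}+\eps_1+\eps_2\le\alpha+\eps .
\]
So $\mathcal R_{\alpha+\eps}\subseteq\{\sigma\le\mu(A)\}$, and this set has size at most $\mu(A)$.
\end{proof}

The credal set may itself come from an independent batch of data, as a robust Bayesian predictive set or a confidence set does. Here is one instance.

\begin{corollary}[Classes of Finite VC Dimension]
Let $\mathcal A$ be a countable class of sets of VC dimension $d$. There is a conformal transducer, based on $3n$ observations, such that for i.i.d.\ data from any $P$, with probability at least $1-\delta$,
\[
\tilde\mu(\mathcal R_{\alpha+\eps})\le\inf\{\mu(A):A\in\mathcal A,\ P(A)\ge1-\alpha\}\quad\text{for all }\alpha\in[0,1],
\]
where $\eps=C\sqrt{(d+\log(e/\delta))/n}$.
\end{corollary}

\begin{proof}
Let $\hat P$ be the empirical law of the first $n$ observations. With probability at least $1-\delta/2$, we have $\sup_{A\in\mathcal A}|\hat P(A)-P(A)|\le\rho$, where $\rho$ is a universal multiple of $\sqrt{(d+\log(e/\delta))/n}$ \citep[Chapters 2--4]{devroye}. The proofs of Proposition~\ref{prop:upper} and Corollary~\ref{cor:cp} use $\lP$ only as a known set function with $0\le\lP\le P$. Apply them, with $\delta/2$, to the function equal to $\max\{\hat P-\rho,0\}$ on $\mathcal A$ and to $0$ elsewhere. On $\mathcal A$, this function is at least $P-2\rho$.
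\end{proof}

\subsection{Discussion}
Theorem~\ref{thm:nodata} shows that consonance and minimality of the regions are in conflict when the consonant credal set must contain all of $\cP$. Theorem~\ref{thm:main} shows that the conflict disappears as data accumulate, even when $\cP$ is far too large for the true distribution to be estimated. The logarithm in the rate comes from asking for all levels at once: in Proposition~\ref{prop:lower}, each copy of the obstruction occupies its own range of levels.

Randomization cannot be dropped for a general $\mu$. Let $\Y=\{a,b\}$, with sizes $1$ and $2$ and known probabilities $1/3$ and $2/3$. The IHDRs $\{a\}$ and $\{b\}$ are disjoint, and no untagged contour satisfies \eqref{eq:goal} with $\kappa=1$ and $\eps<1/3$.

Finally, our lower bound concerns contours whose credal set contains the true distribution. This is a training-conditional requirement. We do not claim the same bound for procedures that are only required to have marginal coverage.

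\section{Conclusion}\label{sec:concl}

We studied the converse of the correspondence between Conformal Prediction Regions and IHDRs. Replacing an arbitrary credal set by a consonant one costs, in the worst case, a factor of $e$ in size, or $4$ without randomization. A sample removes the factor $e$ at the rate given in Theorem~\ref{thm:main}, and one conformal transducer then matches all the IHDRs of the credal set.

Three questions remain open. Our rule solves a fixed-point problem on a partition that can be exponentially large, and we do not know whether the same rate can be reached efficiently. We also do not know whether the tags can be removed at no cost in the rate when $\mu$ is Lebesgue or counting measure. Lastly, we have not determined how the constant in Theorem~\ref{thm:main} behaves as $\kappa$ approaches $e$.

\end{document}
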